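\documentclass[12pt,a4paper]{article}
\usepackage[margin=25truemm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\1}{\boldsymbol{1}}
\newcommand{\uR}{\underline{R}}
\newcommand{\dd}{\mathop{}\!\mathrm{d}}

\title{An Elementary Proof of the PAC-Bayes Theorem for\\
Reward-Certified Outcome Weighted Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the recorded reward may overstate the true utility, a learned treatment rule needs a guarantee on a value that is never observed.
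Ishikawa and Tamano obtained such a guarantee as a PAC-Bayes lower bound and showed that a general Bayes posterior is its unique maximizer.
Their proof reduces the problem to a bounded loss through four preparatory results and then applies Hoeffding's lemma and the Donsker--Varadhan formula.
We give a one-page proof that invokes none of these six results.
The error of the certified score is at most the sum of two bounded, centered, uncorrelated variables, and this leaves enough room to bound its exponential moment by a product of two chords.
The tangent inequality $1+u\le e^u$ then yields both the uniformity over posteriors and the unique maximizer.
The assumptions are unchanged, and the constant comes out slightly smaller.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

\subsection{Background}

Outcome weighted learning \citep{zhao2012} selects an individualized treatment rule (ITR) by optimizing a propensity-weighted estimate of its value.
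\citet{ishikawa2026} adapted it to the case where only a proxy of the target reward is recorded, together with a certificate limiting how optimistic the proxy can be.
Their central result, Theorem~3 of that paper, makes two assertions.
First, with high probability, the target value of every randomized rule is at least its empirical certified value minus a Kullback--Leibler penalty and a deterministic remainder.
Second, the only posterior that maximizes this bound is a general Bayes update in the sense of \citet{bissiri2016}.

The original proof treats the certified score as a generic bounded variable.
It must therefore compute the mean of the score, relate that mean to the target value, find the exact range of the score, and use the sharp form of Hoeffding's lemma.

We instead compare the score directly with the target reward that the same individual would obtain under the rule.
This has three consequences:
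(i) a single pointwise inequality takes the place of the four preparatory results;
(ii) Hoeffding's lemma becomes unnecessary, since chords of the exponential function already give a better constant;
and (iii) the whole theorem can be proved on one page, with every inequality other than Markov's and the convexity of the exponential derived along the way.

\subsection{Related Work}

Two lines of work are relevant: PAC-Bayes theory and the analysis of augmented inverse-probability-weighted scores.

Averaging an exponential moment over the prior and applying Markov's inequality is the standard PAC-Bayes scheme \citep{mcallester1999,catoni2007}, and we retain it.
The shortest earlier route to the theorem that we know applies Catoni's bound, as proved in \citet[Theorem~2.1]{alquier2024}, to the rescaled score.
When written out, this is essentially the proof of \citet{ishikawa2026}: it needs the same facts about the mean and range, the lemma of \citet{hoeffding1963}, and the Donsker--Varadhan formula.
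In place of that formula we use its weaker linearized form, which is well known \citep{nguyen2010,ohnishi2020}.
Gibbs posteriors were derived from PAC-Bayes bounds for treatment choice by \citet{kitagawa2022} and \citet{pellatt2022}.

The augmented score goes back to \citet{robins1994}.
Writing it as a potential outcome plus a centered weight times a residual is a familiar step in design-based inference; see, for example, \citet[equation~(S4)]{li2026}.
Bounding an exponential moment by multiplying chords is the method of \citet{azuma1967}.
None of these devices is ours.
Our contribution is to observe that the certificate turns the design-based identity into a one-sided inequality for the target reward, and that Azuma's method, applied within one observation, then gives the full theorem.

\subsection{Organization of the Article}

Section~\ref{sec:preliminaries} recalls the model.
Section~\ref{sec:argument} states our one lemma and the theorem, and Section~\ref{sec:discussion} compares the argument with the earlier one.
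Appendix~\ref{app:additional} records by-products on which the theorem does not depend.
The complete proof of the theorem occupies Appendices~\ref{app:pf-lemma} and~\ref{app:pf-theorem}.

\section{Preliminaries}
\label{sec:preliminaries}

\subsection{Problem Setup}

The model and notation are those of \citet{ishikawa2026}.
The sample $Z_1,\dots,Z_n$ consists of independent copies of $Z=(X,A,R)$, with covariates $X\in\mathcal X\subset\RR^p$, treatment $A\in\{-1,1\}$, and proxy reward $R\in[0,1]$.
Each individual also has a latent target reward $R^\ast\in[0,1]$ and potential rewards $R^a$ and $(R^\ast)^a$ for $a=\pm1$.
An ITR is a measurable map $d:\mathcal X\to\{-1,1\}$, and its target value is $V^\ast(d)=\EE[(R^\ast)^{d(X)}]$.

\begin{assumption}[Consistency, ignorability, and overlap]
\label{ass:id}
Almost surely, $R=R^A$ and $R^\ast=(R^\ast)^A$.
Given $X$, the treatment $A$ is independent of $(R^1,R^{-1},(R^\ast)^1,(R^\ast)^{-1})$.
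For some $\varepsilon\in(0,1/2]$, the propensity $\pi(a\mid x)=\PP(A=a\mid X=x)$ is at least $\varepsilon$ for all $a$ and $x$.
\end{assumption}

We take the potential rewards to lie in $[0,1]$.
This is no restriction, because $\varepsilon\,\PP(R^a\notin[0,1])\le\PP(R^a\notin[0,1],A=a)=0$, and likewise for $(R^\ast)^a$.
Throughout, we write
\[
    b=\varepsilon^{-1}-1\ge1,
    \qquad
    K_\varepsilon=2\varepsilon^{-1}-1=2b+1 .
\]

\subsection{Reward Uncertainty}

\begin{assumption}[Certificate]
\label{ass:certificate}
A given measurable function $U$ with values in $[0,1]$ satisfies $R^\ast\ge R-U(X,A,R)$ almost surely.
\end{assumption}

The certified reward is $\uR=(R-U(X,A,R))_+$.
As $R^\ast\ge0$, we have $\uR\le R^\ast$ almost surely.

\subsection{Policy Class}

A parameter $\theta=(\beta,\alpha)$ in a product measurable space $\Theta$ specifies a rule $d_\beta(x)=\sgn f(x;\beta)$, where $\sgn0=1$, and nuisance functions $\nu_{a,\alpha}(x)\in[0,1]$ for $a=\pm1$.
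These functions are jointly measurable in $x$ and the parameter.
The certified scores of an action $a$ and of a rule $d$ are
\[
    \Gamma_a^\alpha(Z)=\nu_{a,\alpha}(X)+\frac{\1\{A=a\}}{\pi(a\mid X)}\{\uR-\nu_{a,\alpha}(X)\},
    \qquad
    \Gamma_d^\alpha(Z)=\Gamma_{d(X)}^\alpha(Z).
\]
The empirical certified value $\hat V_{\uR,n}(d_\theta)=n^{-1}\sum_{i=1}^n\Gamma_{d_\beta}^\alpha(Z_i)$ is thus bounded and jointly measurable in $\theta$ and the sample.
For a probability measure $Q$ on $\Theta$, put
\[
    V^\ast(d_Q)=\EE_{\theta\sim Q}[V^\ast(d_\beta)],
    \qquad
    \hat V_{\uR,n}(d_Q)=\EE_{\theta\sim Q}[\hat V_{\uR,n}(d_\theta)].
\]
We fix a prior $\Pi_0$ on $\Theta$; a random prior independent of the sample is covered by conditioning on it.
If $Q$ has density $q$ with respect to $\Pi_0$, then $\KL(Q\|\Pi_0)=\int q\log q\dd\Pi_0$, where $0\log0=0$ and the value $+\infty$ is allowed.

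\section{Proposed Argument}
\label{sec:argument}

We first control the score of one observation under one rule (Section~\ref{subsec:moment}) and then pass to all posteriors (Section~\ref{subsec:pac}).
Assumptions~\ref{ass:id} and~\ref{ass:certificate} are in force from now on.

\subsection{Direct Comparison with the Target Reward}
\label{subsec:moment}

\begin{lemma}[Exponential moment about the target value]
\label{lem:moment}
For every ITR $d$, every $\alpha$, and every $t>0$,
\begin{equation}
\label{eq:moment}
    \EE\bigl[e^{t\{\Gamma_d^\alpha(Z)-V^\ast(d)\}}\bigr]
    \le e^{t^2(1+b^2)/2}
    \le e^{t^2K_\varepsilon^2/8}.
\end{equation}
\end{lemma}
The proof is in Appendix~\ref{app:pf-lemma}.
It bounds the error of the score by a term of size at most $1$, caused by sampling the individual, plus a term of size at most $b$, caused by assigning the treatment.
One chord applied to the sum would give $(1+b)^2$ in place of $1+b^2$, which is too large.
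Because the two terms are centered and uncorrelated, we may use one chord for each, and
\[
    1+b^2<\bigl(b+\tfrac12\bigr)^2=K_\varepsilon^2/4<(1+b)^2 .
\]

\subsection{PAC-Bayes Bound and Its Maximizer}
\label{subsec:pac}

Let $\ell_{\mathrm{val}}(\theta;Z)=\{\varepsilon^{-1}-\Gamma_{d_\beta}^\alpha(Z)\}/K_\varepsilon$.
We need this loss only to state the result in its original form.

\begin{theorem}[{\citealp[Theorem~3]{ishikawa2026}}]
\label{thm:main}
Let $\delta\in(0,1)$ and $\eta>0$.
On an event of probability at least $1-\delta$, every posterior $Q\ll\Pi_0$ satisfies
\begin{equation}
\label{eq:main}
    V^\ast(d_Q)\ge\hat V_{\uR,n}(d_Q)
    -K_\varepsilon\biggl\{\frac{\KL(Q\|\Pi_0)+\log(1/\delta)}{\eta n}+\frac{\eta}{8}\biggr\}.
\end{equation}
For every sample, the right-hand side has exactly one maximizer among such $Q$, namely
\begin{equation}
\label{eq:gibbs}
    \hat Q_\eta(\dd\theta)
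    \propto\exp\Bigl\{\frac{\eta n}{K_\varepsilon}\hat V_{\uR,n}(d_\theta)\Bigr\}\Pi_0(\dd\theta)
    \propto\exp\Bigl\{-\eta\sum_{i=1}^n\ell_{\mathrm{val}}(\theta;Z_i)\Bigr\}\Pi_0(\dd\theta).
\end{equation}
\end{theorem}
The proof is in Appendix~\ref{app:pf-theorem}.
It integrates $1+u\le e^u$ once.
The resulting inequality, together with Lemma~\ref{lem:moment} and Markov's inequality, gives \eqref{eq:main}, and its equality case gives \eqref{eq:gibbs}.

\section{Discussion}
\label{sec:discussion}

Table~\ref{tab:comparison} lists the ingredients of the two proofs.
The first saving comes from centering at the target value at the outset.
The population certified value and the conditional mean rewards never appear, and ignorability is used just once.
The second saving comes from using the form of the score and not only its range.
For a generic loss in $[0,1]$, the symmetric chord bound gives $\eta/2$ instead of $\eta/8$.
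The earlier route therefore needs Hoeffding's lemma for an asymmetric interval, whose usual proof differentiates a log-moment generating function twice and bounds a tilted variance.
Here that step is absent.

\begin{table}[ht]
\centering
\caption{Ingredients of the two proofs. Numbers in the left column refer to \citet{ishikawa2026}.}
\label{tab:comparison}
\medskip
\small
\begin{tabular}{ll}
\toprule
Earlier route & Present proof\\
\midrule
Inverse-propensity identification (Proposition 8) & Pointwise inequality \eqref{eq:split}\\
Domination of the certified value (Proposition 9) & \\
Unbiasedness of the score (Theorem 1) & \\
Exact range and rescaling (Lemma 18) & \\
\midrule
Hoeffding's lemma (quoted) & Two chords and $\cosh s\le e^{s^2/2}$\\
Donsker--Varadhan formula (Lemma 14) & $1+u\le e^u$\\
Averaging over the prior, Markov's inequality & Unchanged\\
\bottomrule
\end{tabular}
\end{table}

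The simplification is specific to this score and does not reprove Catoni's bound for arbitrary bounded losses.
Like the original theorem, it concerns a learning rate fixed in advance.
We do not revisit the separate result of \citet[Proposition~4]{ishikawa2026} on choosing that rate from the data.

\appendix

\section{Additional Theory}
\label{app:additional}

\subsection{The Certified Value}

The original proof passes through the certified value $V_{\uR}(d)=\EE[\uR\,\1\{A=d(X)\}/\pi(A\mid X)]$.
Bypassing it loses nothing: the same argument recovers the bound for $V_{\uR}$ and the classification reduction of \citet[Theorem~1]{ishikawa2026}.
Write $D_\alpha=\Gamma_1^\alpha(Z)-\Gamma_{-1}^\alpha(Z)$ and $\mu_a(x)=\EE[\uR\mid X=x,A=a]$.

\begin{proposition}[Certified value and classification]
\label{prop:certified}
Lemma~\ref{lem:moment} and Theorem~\ref{thm:main} also hold with $V_{\uR}$ in place of $V^\ast$.
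For all $d$ and $\alpha$,
\begin{equation}
\label{eq:reduction}
    V_{\uR}(d)=\EE[\Gamma_d^\alpha(Z)]
    =\EE\bigl[\max_a\Gamma_a^\alpha(Z)\bigr]-\EE\bigl[|D_\alpha|\,\1\{\sgn D_\alpha\ne d(X)\}\bigr].
\end{equation}
An ITR $d$ maximizes $V_{\uR}$ if and only if $\mu_{d(X)}(X)=\max_a\mu_a(X)$ almost surely.
\end{proposition}
The proof is in Appendix~\ref{app:pf-certified}.

\subsection{Smaller Constants}

\begin{remark}[Slack in the term $\eta/8$]
If the middle expression of \eqref{eq:moment} is used in Appendix~\ref{app:pf-theorem}, the term $\eta/8$ in \eqref{eq:main} is multiplied by $4(1+b^2)/K_\varepsilon^2<1$ and the maximizer is unchanged.
This factor is $8/9$ when $\varepsilon=1/2$.

More is gained if one admits Hoeffding's lemma, which states that a centered variable $\xi$ confined to an interval of length $L$ satisfies $\EE[e^{t\xi}]\le e^{t^2L^2/8}$.
In \eqref{eq:split} below, it applies to $bN$ given $(X,T)$ with $L=\varepsilon^{-1}$, and then to $M$ with $L=1$.
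The factor becomes $(1+\varepsilon^{-2})/K_\varepsilon^2\in(1/4,5/9]$.
\end{remark}

\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:moment}}
\label{app:pf-lemma}

\begin{proof}
Put
\[
    T=(R^\ast)^{d(X)},\qquad
    \nu=\nu_{d(X),\alpha}(X),\qquad
    w=\frac{\1\{A=d(X)\}}{\pi(d(X)\mid X)},
\]
so that $V^\ast(d)=\EE[T]$ and $\Gamma_d^\alpha(Z)=\nu+w(\uR-\nu)$.
On $\{w\ne0\}$ we have $\uR\le R^\ast=T$ almost surely, and hence
\begin{equation}
\label{eq:split}
    \Gamma_d^\alpha(Z)-V^\ast(d)
    \le\underbrace{T-\EE[T]}_{M}+\underbrace{(w-1)(T-\nu)}_{bN}
    \qquad\text{a.s.}
\end{equation}
Since $T,\nu\in[0,1]$ and $-b\le-1\le w-1\le b$, both $M$ and $N$ lie in $[-1,1]$.
Ignorability gives $\EE[w\mid X,T]=1$, so $\EE[N\mid X,T]=0$.
Therefore $\EE[M]=\EE[N]=\EE[MN]=0$.

On $[-1,1]$, the convex function $u\mapsto e^{su}$ lies below its chord $\cosh s+u\sinh s$.
Thus
\[
\begin{split}
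    \EE\bigl[e^{t\{\Gamma_d^\alpha(Z)-V^\ast(d)\}}\bigr]
    \le\EE\bigl[e^{tM}e^{btN}\bigr]
    &\le\EE\bigl[(\cosh t+M\sinh t)(\cosh bt+N\sinh bt)\bigr]\\
    &=\cosh t\,\cosh bt .
\end{split}
\]
Finally, $\cosh s\le e^{s^2/2}$ term by term, because $(2k)!\ge2^kk!$, and $1+b^2\le(b+\tfrac12)^2=K_\varepsilon^2/4$, because $b\ge1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:pf-theorem}

\begin{proof}
Let $q=\dd Q/\dd\Pi_0$, and let $h:\Theta\to\RR$ be bounded and measurable.
Then $qh-q\log q\le e^h-q$, with equality exactly where $q=e^h$.
Indeed, for $q>0$ this is $q$ times the inequality $u\le e^u-1$ at $u=h-\log q$, and for $q=0$ it reads $0<e^h$.
As $e^h-q$ is integrable, we obtain
\begin{equation}
\label{eq:tangent}
    \EE_Q[h]-\KL(Q\|\Pi_0)\le\int e^h\dd\Pi_0-1,
\end{equation}
with equality if and only if $q=e^h$ holds $\Pi_0$-almost everywhere.
Set $t=\eta/K_\varepsilon$.

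For the bound, take
\[
    h(\theta)=nt\{\hat V_{\uR,n}(d_\theta)-V^\ast(d_\beta)\}-n\eta^2/8-\log(1/\delta).
\]
Independence and Lemma~\ref{lem:moment} give $\EE[e^{h(\theta)}]\le\delta$ for each $\theta$.
By Tonelli's theorem and Markov's inequality, the event $\{\int e^h\dd\Pi_0\le1\}$ has probability at least $1-\delta$.
This event does not involve $Q$, and on it \eqref{eq:tangent} gives $\EE_Q[h]\le\KL(Q\|\Pi_0)$ for all $Q\ll\Pi_0$.
Dividing by $nt$ yields \eqref{eq:main}.

For the maximizer, take $h(\theta)=nt\hat V_{\uR,n}(d_\theta)-c$, with the constant $c$ chosen so that $\int e^h\dd\Pi_0=1$.
The left-hand side of \eqref{eq:tangent} is then $nt$ times the right-hand side of \eqref{eq:main}, plus a term free of $Q$.
It is at most $0$, and it equals $0$ exactly when $Q$ has density $e^h$.
This is the first form in \eqref{eq:gibbs}.
The second follows from $-\eta\sum_i\ell_{\mathrm{val}}(\theta;Z_i)=nt\hat V_{\uR,n}(d_\theta)-nt/\varepsilon$.
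\end{proof}

\subsection{Proof of Proposition~\ref{prop:certified}}
\label{app:pf-certified}

\begin{proof}
In Appendix~\ref{app:pf-lemma}, take instead $T=\bigl(R^{d(X)}-U(X,d(X),R^{d(X)})\bigr)_+\in[0,1]$.
Again $\EE[w\mid X,T]=1$, and now $w\uR=wT$ almost surely, so $V_{\uR}(d)=\EE[w\uR]=\EE[T]$.
Hence \eqref{eq:split} holds as an equality with $V_{\uR}$ in place of $V^\ast$, and the rest of the two proofs is unchanged.
Taking expectations in this equality gives the first identity in \eqref{eq:reduction}.
The second holds because $\Gamma_d^\alpha(Z)$ is the larger of the two action scores if $d(X)=\sgn D_\alpha$, and falls short of it by $|D_\alpha|$ otherwise.
Lastly, conditioning on $(X,A)$ and then on $X$ gives $\EE[w\uR]=\EE[\mu_{d(X)}(X)]\le\EE[\max_a\mu_a(X)]$.
Equality holds exactly under the stated condition, which the ITR $\sgn(\mu_1-\mu_{-1})$ satisfies.
\end{proof}

\end{document}
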